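# The Limits of Myopic Control Beyond Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myopic control steers an unknown system so that, at every time after a start-up period, its velocity nearly maximizes a given goodness function. Ornik, Israel, and Topcu showed that small probing inputs achieve this for control-affine systems, with suboptimality $O(\sqrt\varepsilon)$ at sampling period $\varepsilon$. We determine how far this guarantee extends to nonaffine systems. We consider dynamics that are Lipschitz in a state of dimension at least two. Their dependence on the input lies in a known compact, convex, symmetric class containing small quadratics. The goodness function is Lipschitz and locally increases at a positive rate in some direction of velocity.

In this setting, arbitrary accuracy is attainable if and only if no nonzero function in the class vanishes on an open set of inputs. For log-convex bounds on derivatives, the threshold is quasianalyticity. Infinite differentiability does not suffice, even with continuous observation and randomization. For deterministic sampled controllers, we find the optimal suboptimality up to constant factors. It is $\varepsilon^{1/(d+1)}$ for polynomials of degree $d\ge2$, and $\exp(-\sqrt{\kappa\log(1/\varepsilon)})$, with explicit $\kappa$, for bounded analytic functions on a polydisc. A controller of optimal order for degree $d$ has worst-case suboptimality bounded away from zero for degree $d+1$.

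## I. Introduction

A damaged actuator need not respond in proportion to its command. A bent control surface may stall at a moderate deflection, and a jammed one may move only under a large force. The pilot then faces a conflict. Small corrections keep the aircraft on a good course but may reveal nothing about large commands, while a large test command may itself be a bad move.

Ornik, Israel, and Topcu [1] resolved this conflict for unknown control-affine systems. Their algorithm perturbs the current input by *wiggles* of size $\delta$, each held for time $\varepsilon$, and extrapolates the response to all inputs. After its first cycle, the input is at every time within $O(\delta+\varepsilon/\delta)$ of maximizing a prescribed *goodness function* [1, Theorem 18]. The first open direction in [1, Section IX] is to remove the affine structure. The authors expect exhaustive search to perform poorly, and suggest considering systems that can be learned from few tests, such as those polynomial in the control.

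The subsequent methods of [2]–[4] retain the affine structure. Work on nonaffine problems uses other criteria. Vinod, Israel, and Topcu [5] give matching bounds on time-averaged regret, assuming an oracle for the cost and its gradient. Extremum seeking stabilizes certain nonaffine systems [6], and direct search gives stationarity guarantees for drifting nonconvex objectives [7]. To our knowledge, no earlier result determines when an unknown nonaffine system can be kept near its *globally* best input *at every time*.

We show that the deciding property is unique continuation in the input. A finite number of unknown coefficients is neither necessary nor sufficient. We then prove matching upper and lower bounds for polynomial and analytic inputs. Under the assumptions of Section II, the rates do not depend on the goodness function, and a wiggle algorithm is optimal up to constants among all deterministic sampled controllers.

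Several ingredients have precedents. The principle that restricting a learner to acceptable actions can hide a better action appears in safe optimization [8] and in Saligrama's lower bounds for safe adaptive control [9]. Xue and Guo [10] construct Lipschitz dynamics against a given sampled controller to obstruct stabilization. Our measure of extrapolation error comes from optimal recovery [11], and our clock variable from [1, Section VII]. Demanet and Townsend [12] show that analytic extrapolation from a fixed interval loses a fractional power of the noise. Here the interval must shrink with the desired accuracy, and no power law survives.

Section II defines the problem, and Section III gives the algorithm. Section IV describes the construction behind the lower bounds. Section V contains the main results, and Section VI treats randomization. Section VII gives two consequences for control-affine systems. Sections VIII and IX discuss open questions and conclude. The proofs are in the appendices.

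*Notation.* For a vector, $\|\cdot\|$ is the max-norm and a subscript denotes a component. For a function of the input, $\|\cdot\|$ is the supremum norm. Logarithms are natural.

## II. Problem Definition

We consider a single run of the system
$$\dot x=F(x,u),\qquad x(0)=x_0\in\mathbb R^n,\qquad u\in\mathcal U=[-1,1]^m, \tag{1}$$
where $n\ge2$ and $F$ is unknown. We fix $M_0,M_1>0$ and a start-up time $\tau>0$.

**Definition 1.** An *input class* is a compact, convex, symmetric subset $\mathcal K$ of the unit ball of $C(\mathcal U,\mathbb R)$ that contains the constant $1$ and a positive multiple of every polynomial of degree at most two. It has *unique continuation* if none of its nonzero members vanishes on a nonempty open subset of $\mathcal U$. The set $\mathcal S(\mathcal K)$ consists of all $F$ such that
$$F_i(x,\cdot)\in M_0\mathcal K,\qquad \|F(x,u)-F(x',u)\|\le M_1\|x-x'\|$$
for all $i,x,x',u$.

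**Example 2.** The following are input classes.

- For $d\ge2$, $\mathcal P_d$ consists of the polynomials of total degree at most $d$ whose norm and Lipschitz constant on $\mathcal U$ are at most $1$.
- For $R>1$, $\mathcal A_R$ consists of the real functions on $\mathcal U$ with a holomorphic extension, bounded by $1$, to $\{z\in\mathbb C^m:|z_i|<R\text{ for all }i\}$.
- Let $W_0=1,W_1,\ldots$ be positive and log-convex, i.e., $W_j^2\le W_{j-1}W_{j+1}$. Then $\mathcal D_W$ consists of the smooth functions whose partial derivatives of order $j$ are bounded by $W_j$, for every $j\ge0$.

A *path* of duration $t$ is an $M_0$-Lipschitz map $\phi:[0,t]\to\mathbb R^n$ with $\phi(0)=x_0$. As in [1], a known goodness function $G(\phi,v)$ rates the velocity $v$ after the path $\phi$. We make two assumptions throughout.

**G1.** There is $L>0$ such that, for paths $\phi_1,\phi_2$ of durations $t_1,t_2$ and for $\|v\|,\|w\|\le M_0$,
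$$|G(\phi_1,v)-G(\phi_2,w)|\le L\Big(|t_1-t_2|+\max_{t\le\min(t_1,t_2)}\|\phi_1(t)-\phi_2(t)\|+\|v-w\|\Big).$$

**G2.** There are $T>\tau$, $\gamma,s_0>0$, and linearly independent $a,b\in\mathbb R^n$, with $\|b\|=1$ and $\|a\|+s_0\le M_0$, such that
$$G(\phi,a+s'b)-G(\phi,a+sb)\ge\gamma(s'-s)$$
whenever $-s_0\le s\le s'\le s_0$ and $\phi$ has duration at most $T$.

Assumption G1 is the Lipschitz condition of [1], restricted to bounded speeds. Both assumptions hold, for any $\tau$, when $G(\phi,v)=v_2$ is the climb rate of an aircraft. More generally, let $G(\phi,v)=\Gamma(\phi(t),v)$, where $\Gamma$ is Lipschitz and $C^1$, and $\Gamma(x_0,\cdot)$ is not constant on $\{\|v\|\le M_0\}$. Then both hold for all small $\tau$: choose $a\ne0$ with $\|a\|<M_0$ and $\nabla_v\Gamma(x_0,a)\ne0$, and an independent $b$ with $\nabla_v\Gamma(x_0,a)\cdot b>0$.

The myopic suboptimality at time $t$ is
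$$\Delta(t)=\max_{u\in\mathcal U}G\big(x|_{[0,t]},F(x(t),u)\big)-G\big(x|_{[0,t]},F(x(t),u(t))\big).$$
It never exceeds $2LM_0$.

For $0<\varepsilon\le1$, an *$\varepsilon$-sampled controller* chooses an input from the data $x(0),x(\varepsilon),\ldots,x(j\varepsilon)$ and holds it on $[j\varepsilon,(j+1)\varepsilon)$. These are the data from which the algorithm of [1] learns. Controllers are deterministic unless stated otherwise. They know everything except $F$, and their memory and computation are unlimited.

**Problem 3.** For an $\varepsilon$-sampled controller $\Pi$, let
$$E(\Pi,\mathcal K)=\sup_{F\in\mathcal S(\mathcal K)}\ \sup_{t\ge\tau}\Delta(t).$$
Determine $\mathcal E(\varepsilon,\mathcal K)=\inf_\Pi E(\Pi,\mathcal K)$.

The controller may thus explore all of $\mathcal U$ at no cost before time $\tau$. Below, $c$ and $C$ denote positive constants. Unless indicated otherwise, they depend only on $n,m,M_0,M_1,\tau$ and the quantities in G1 and G2.

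## III. Learn-Control Algorithm

We keep the cycle of [1], but replace its $m+1$ test inputs by a small grid. Let $0<\delta\le1$ and $k\ge2$. A *$(\delta,k)$-grid* is the uniform grid of $N=k^m$ points, vertices included, in an axis-parallel cube $Q\subseteq\mathcal U$ of side $\delta$.

**Algorithm 4.** Set $u^*=0$ and repeat the following steps.

1. Choose a $(\delta,k)$-grid $u^1,\ldots,u^N$ whose cube contains $u^*$.
2. Apply each $u^j$ for time $\varepsilon$. Let $w^j$ be the resulting increment of the state divided by $\varepsilon$.
3. For each $i$, choose $\tilde v_i\in M_0\mathcal K$ with $|\tilde v_i(u^j)-w^j_i|\le M_0M_1N\varepsilon$ for all $j$.
4. Let $u^*$ maximize $G(\hat\phi,\tilde v(u))$ over $\mathcal U$, where $\hat\phi$ is the piecewise linear interpolant of all samples so far.

The cost of a wiggle and the error of extrapolation are measured by
$$\mu(\delta)=\sup\{|h(u)-h(u')|:h\in\mathcal K,\ \|u-u'\|\le\delta\},$$
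$$\omega(\delta,k,\sigma)=\sup\{\|h\|:h\in\mathcal K,\ |h|\le\sigma\text{ on some }(\delta,k)\text{-grid}\}.$$

**Lemma 5.** For every $F\in\mathcal S(\mathcal K)$, step 3 is feasible, and for all $t\ge N\varepsilon$,
$$\Delta(t)\le C\big(N\varepsilon+\mu(\delta)+\omega(\delta,k,M_1N\varepsilon)\big).$$

For the class $\mathcal A_R$, we write
$$q=\frac{2R}{R^2+1}<1,\qquad \kappa=\log\frac1q.$$

**Lemma 6.**

(i) For $\mathcal P_d$ and $k\ge d+1$, we have $\omega(\delta,k,\sigma)\le(2e)^{m(k-1)}(8e/\delta)^d\sigma$.

(ii) For $\mathcal A_R$ and all large $k$, we have $\omega(q^k,k,q^{k^2})\le Cq^k$, where $C$ depends only on $m$ and $R$.

## IV. Limits of Learning

We first explain the obstruction informally. Suppose that the velocity is $a+p(u)b$. A nearly optimal controller must keep its input where $p$ is close to its maximum. Now let the dynamics change gradually from $p$ to $p+h$, where $h$ is small on those inputs but creates a better input elsewhere.

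If $h$ vanishes on the inputs in use, the trajectory does not change. If $h$ is of order $\varepsilon$ there, a Lipschitz drift can cancel its effect before each sample is taken. In both cases the controller misses the new optimum.

**Lemma 7.** There is $c_*\in(0,1]$, independent of $\mathcal K$ and $\varepsilon$, with the following property. Let $r>0$ and $p,h\in c_*\mathcal K$ satisfy
$$\max p=0,\qquad |h|\le\sigma\ \text{ on }\ \mathcal N=\{u\in\mathcal U:p(u)\ge-r\}.$$
Then $F^0(x,u)=a+p(u)b$ belongs to $\mathcal S(\mathcal K)$, and the following hold.

(i) Let $\sigma\le c_*\varepsilon$. If an $\varepsilon$-sampled controller has $\Delta\le\gamma r$ on $[\tau,T]$ for $F^0$, then it has $\Delta(T)\ge\gamma(\max(p+h)-\sigma)$ for some $F\in\mathcal S(\mathcal K)$.

(ii) Let $\sigma=0$. There is $F^1\in\mathcal S(\mathcal K)$ such that every measurable input with $\Delta\le\gamma r$ a.e. on $[\tau,T]$ for $F^0$ generates the same trajectory on $[0,T]$ for $F^1$. For $F^1$, this input has $\Delta\ge\gamma\max(p+h)$ a.e. on $[(\tau+T)/2,T]$.

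(iii) Let $\sigma\le c_*\varepsilon^{3/2}$ and $\max(p+h)-\sigma>r$. For every randomized $\varepsilon$-sampled controller, there is $F\in\mathcal S(\mathcal K)$ for which $\sup_{[\tau,T]}\Delta>\gamma r$ with probability at least $1/3$.

A randomized controller uses measurable rules and a random seed. The system in (iii) does not depend on that seed.

## V. Performance Bounds

### A. Unique Continuation

Our first theorem identifies the input classes to which the guarantee of [1] extends.

**Theorem 8.** Let $\mathcal K$ be an input class.

(i) If $\mathcal K$ has unique continuation, then $\mathcal E(\varepsilon,\mathcal K)\to0$ as $\varepsilon\to0$.

(ii) Otherwise, there are $\eta>0$ and $F^0,F^1\in\mathcal S(\mathcal K)$ with the following property. Every measurable input with $\Delta\le\eta$ a.e. on $[\tau,T]$ for $F^0$ generates the same trajectory on $[0,T]$ for $F^1$, and has $\Delta\ge2\eta$ a.e. on $[(\tau+T)/2,T]$ for $F^1$. In particular, $\mathcal E(\varepsilon,\mathcal K)\ge\eta$ for all $\varepsilon$.

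Part (ii) does not rely on sampling. Consider any causal controller whose run is uniquely determined by the system and a random seed. It may observe the state continuously and switch arbitrarily fast. For each seed, either it fails to keep $\Delta\le\eta$ a.e. on $[\tau,T]$ for $F^0$, or it repeats the same run for $F^1$ and fails there. Hence it fails with probability at least $1/2$ on one of two fixed systems.

**Corollary 9.** We have $\mathcal E(\varepsilon,\mathcal D_W)\to0$ if and only if
$$\sum_{j\ge1}\frac{W_{j-1}}{W_j}=\infty.$$
If the series converges, the systems in Theorem 8(ii) can be taken $C^\infty$ in $(x,u)$.

Thus arbitrary accuracy is unattainable in every Gevrey class $W_j=(j!)^s$ with $s>1$. It is attainable for $W_j=\prod_{i=1}^j i\log(i+1)$, but not if the logarithm is squared.

### B. Polynomial Inputs

A term of degree $d$ may change the velocity by only $\delta^d$ during a wiggle of size $\delta$. Since drift can mask a change of order $\varepsilon$, the coefficient of that term is uncertain by $\varepsilon/\delta^d$. Balancing this error against the cost $\delta$ suggests the following rate.

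**Theorem 10.** For all $d\ge2$ and $0<\varepsilon\le1$,
$$c\,\varepsilon^{1/(d+1)}\le\mathcal E(\varepsilon,\mathcal P_d)\le C\,\varepsilon^{1/(d+1)},$$
where $c$ and $C$ do not depend on $d$.

The extension proposed in [1] is therefore possible, but accuracy $\eta$ requires $\varepsilon\le(\eta/c)^{d+1}$. For small $\eta$, the sampling frequency must grow exponentially with the degree. The order $\sqrt\varepsilon$ is already unattainable for quadratic inputs.

After a failure, the degree itself may be unknown. The next theorem describes, up to constants, all guarantees that one controller can give for several degrees at once.

**Theorem 11.** Fix $D\ge2$, and allow $c,C$ to depend on $D$.

(i) For every $\varepsilon$-sampled controller $\Pi$, there is $\delta\in(0,1]$ such that
$$E(\Pi,\mathcal P_d)\ge c\min\{1,\ \delta+\varepsilon/\delta^d\}\qquad\text{for all }2\le d\le D.$$

(ii) For every $\delta\in(0,1]$, there is an $\varepsilon$-sampled controller $\Pi$ such that
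$$E(\Pi,\mathcal P_d)\le C\min\{1,\ \delta+\varepsilon/\delta^d\}\qquad\text{for all }2\le d\le D.$$

In this sense, every controller is committed to a single wiggle size. The optimal order for degree $d$ forces $\delta=O(\varepsilon^{1/(d+1)})$. The lower bound for degree $d+1$ then stays above a positive constant as $\varepsilon\to0$.

### C. Analytic Inputs

For an analytic function, learning $k$ orders of its Taylor expansion leaves an uncertainty of order $q^k$ at the far end of $\mathcal U$. Wiggles of size $\delta=q^k$ are then affordable, and they resolve $k$ orders roughly when $\delta^k\ge\varepsilon$. This leads to $q^{k^2}\approx\varepsilon$.

**Theorem 12.** Let $R>1$ and $\kappa=\log\frac{R^2+1}{2R}$. For all sufficiently small $\varepsilon$,
$$c\,e^{-\sqrt{\kappa\log(1/\varepsilon)}}\le\mathcal E(\varepsilon,\mathcal A_R)\le C\,e^{-\sqrt{\kappa\log(1/\varepsilon)}},$$
where $c,C$ may depend on $R$.

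This rate is slower than every positive power of $\varepsilon$. The constant $\kappa$ depends neither on the goodness function nor on the dimensions.

## VI. Robustness to Randomization

The drift in Lemma 7(i) is chosen with knowledge of the controller's inputs, so random wiggles might evade it. The next result limits their benefit to that of replacing $\varepsilon$ by $\varepsilon^{3/2}$.

**Theorem 13.** Let $0<\varepsilon<1$. For every randomized $\varepsilon$-sampled controller and every $d\ge2$, there is $F\in\mathcal S(\mathcal P_d)$ for which
$$\sup_{[\tau,T]}\Delta>c\,\varepsilon^{3/(2d+2)}$$
with probability at least $1/3$. The same holds for $\mathcal S(\mathcal A_R)$ with the bound $c\exp\big(-\sqrt{\tfrac32\kappa\log(1/\varepsilon)}\big)$, where $c$ may depend on $R$.

## VII. Control-Affine Examples

The same obstruction limits two extensions mentioned in [1]: control sets that are manifolds with corners, and switched dynamics.

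**Example 14 (Curved control sets).** Let $z(s)=e^{-1/s}$ for $s>0$ and $z(s)=0$ otherwise. Take as control set the smooth arc
$$\mathcal V=\{(s,s^2,z(s)):-1\le s\le1\}\subset\mathbb R^3.$$
Let $\mathcal K$ be the convex hull of $\pm1,\pm s,\pm s^2,\pm z$. The four functions are linearly independent. Hence every member of $\mathcal S(\mathcal K)$ is a control-affine system with inputs in $\mathcal V$ and uniformly bounded, uniformly Lipschitz vector fields.

Since $z$ vanishes on $[-1,0]$, Theorem 8(ii) applies, although four suitable tests determine the dynamics at any fixed state. The guarantee of [1] thus does not extend to all control manifolds of positive codimension.

**Example 15 (Dry friction).** Let $n=3$, $m=1$, $x_0=0$, and $G=v_3$. Let $\chi$ be smooth, equal to $0$ up to $2\tau$ and to $1$ from $3\tau$ on. For $\iota\in\{0,1\}$, consider the two control-affine modes
$$\dot x_1=1,\qquad \dot x_2=u\mp\tfrac12,\qquad \dot x_3=\mp\tfrac u2+\iota\chi(x_1)(2u\mp1)\qquad\text{for }\pm x_2>0.$$
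We use Filippov solutions [13]. On the plane $x_2=0$, the velocity $F(x,u)$ is the right derivative of the solution with constant input $u$. For $|u|\le1/2$, the state slides with weights $\frac12\pm u$ on the two modes, so $\dot x_3=-u^2$ for both values of $\iota$.

Suppose that an input has $\Delta\le1/8$ for a.e. $t\ge\tau$ when $\iota=0$. Off the plane, this requires $\mp u\ge3/4$, so $|x_2|$ decreases at rate at least $5/4$. Since $|x_2(\tau)|\le\tau/2$, the state slides for all $t\ge2\tau$.

The same input therefore generates the same trajectory when $\iota=1$. After time $3\tau$, it yields $\dot x_3\le0$ a.e., whereas $u=1$ would yield $\dot x_3=1/2$. Thus $\Delta\ge1/2$ a.e. from then on. One known switching plane suffices to rule out arbitrary accuracy.

## VIII. Future Work

- We have not proved upper bounds matching Theorem 13. The exact randomized rates for these classes remain open.
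- Our rates concern dynamics that are only Lipschitz in the state. Bounds on higher state derivatives would restrict the masking drift and may improve the rates.
- Steps 3 and 4 of Algorithm 4 involve a convex feasibility problem, possibly of infinite dimension, and a global maximization. We have not addressed their computational cost.

## IX. Conclusion

For the input classes and goodness functions of Section II, myopic control can be made arbitrarily accurate exactly when the response to any open set of inputs determines the response to all inputs. For polynomial and analytic classes, wiggling on a small grid is optimal up to constants among deterministic sampled controllers. The sampling frequency required for a small fixed error grows exponentially with the polynomial degree. For analytic inputs, it grows faster than any power of the inverse error.

## Appendix A. Proofs of the Lemmas

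*Proof of Lemma 5.* Let $\bar x$ be the state at the end of a cycle. Every state visited in that cycle is within $M_0N\varepsilon$ of $\bar x$. Since $w^j$ is an average of $F(x(t),u^j)$,
$$\|w^j-F(\bar x,u^j)\|\le M_0M_1N\varepsilon.$$
Hence $F(\bar x,\cdot)$ is feasible in step 3. The function $(\tilde v_i-F_i(\bar x,\cdot))/(2M_0)$ belongs to $\mathcal K$ and is bounded by $M_1N\varepsilon$ on the grid. Writing $\omega=\omega(\delta,k,M_1N\varepsilon)$, we obtain $\|\tilde v(u)-F(\bar x,u)\|\le2M_0\omega$ for all $u$.

We now compare maximizers as in [1, Theorem 15]. The interpolant $\hat\phi$ is a path within $M_0\varepsilon$ of the trajectory. For $t$ in the next cycle and every $u$, G1 gives
$$\big|G(x|_{[0,t]},F(x(t),u))-G(\hat\phi,\tilde v(u))\big|\le L(N\varepsilon+M_0\varepsilon+M_0M_1N\varepsilon+2M_0\omega).$$
The suboptimality of $u^*$ at time $t$ is at most twice the right-hand side. The applied input is within $\delta$ of $u^*$, which adds at most $LM_0\mu(\delta)$. ∎

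*Proof of Lemma 6.* Consider $k\ge2$ equally spaced nodes spanning an interval of length $\lambda$. At any point within distance $\rho$ of all nodes, the Lagrange basis polynomials satisfy
$$\sum_j|\ell_j|\le\sum_{j=0}^{k-1}\frac{((k-1)\rho/\lambda)^{k-1}}{j!\,(k-1-j)!}=\frac{(2(k-1)\rho/\lambda)^{k-1}}{(k-1)!}\le\Big(\frac{2e\rho}{\lambda}\Big)^{k-1}. \tag{2}$$

Let $|h|\le\sigma$ on a $(\delta,k)$-grid with cube $Q$ and center $z$, and fix $u\in\mathcal U$. Let $I_i$ denote interpolation at the grid nodes in the $i$-th variable. By (2), its operator norm on $C(Q,\mathbb R)$ is at most $(2e)^{k-1}$.

(i) Since $k>d$, we have $h=I_1\cdots I_mh$. Thus $|h|\le(2e)^{m(k-1)}\sigma$ on $Q$. The polynomial $s\mapsto h(z+s(u-z))$ has degree at most $d$, and its argument lies in $Q$ for $0\le s\le\delta/4$. Applying (2) at $s=1$, with $d+1$ nodes in that interval, proves the claim.

(ii) Here $\delta=q^k$ and $\sigma=\delta^k$. The interpolation remainder formula and Cauchy's estimate give $|h-I_ih|\le(\delta/(R-1))^k$ on $Q$. From
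$$h=I_1\cdots I_mh+\sum_{i=1}^mI_1\cdots I_{i-1}(h-I_ih),$$
we obtain $|h|\le(B\delta)^k$ on $Q$, where $B\ge1$ depends only on $m,R$.

We next join $z$ to $u$ by an analytic disc. For $s\in[-1,1]$, the map
$$\beta_s(\zeta)=\frac{R(\zeta-s)}{R^2-s\zeta} \tag{3}$$
takes $\{|\zeta|<R\}$ conformally onto the unit disc and preserves real points. For $s'\in[-1,1]$,
$$|\beta_s(s')|=\tanh\big|\operatorname{artanh}(s'/R)-\operatorname{artanh}(s/R)\big|\le\tanh\big(2\operatorname{artanh}(1/R)\big)=q.$$
Therefore
$$\psi_i(\zeta)=\beta_{z_i}^{-1}\big(\zeta\,\beta_{z_i}(u_i)/q\big)$$
defines a holomorphic map $\psi$ from the unit disc into the polydisc, with $\psi(0)=z$ and $\psi(q)=u$. The Schwarz lemma gives $|\psi_i(\zeta)-z_i|\le2R|\zeta|$. Hence $\psi([0,\lambda])\subseteq Q$ for $\lambda=\delta/(4R)$. The function $H=h\circ\psi$ is thus bounded by $1$ on the unit disc and by $(B\delta)^k$ on $[0,\lambda]$.

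Fix an integer $k_0\ge1$ with $8eRBq^{k_0}\le q$. For large $k$, let $P$ interpolate $H$ at $j=k-k_0\ge2$ equally spaced nodes $\zeta_l$ spanning $[0,\lambda]$. By (2),
$$|P(q)|\le(B\delta)^k(8eR/\delta)^j\le(8eRBq^{k_0})^k\le q^k.$$
For $q<\rho<1$, Hermite's remainder formula states that
$$H(q)-P(q)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{H(\zeta)}{\zeta-q}\prod_{l=1}^j\frac{q-\zeta_l}{\zeta-\zeta_l}\,d\zeta.$$
Letting $\rho\to1$ bounds its modulus by $q^j/((1-q)(1-\lambda)^j)$. Since $k\lambda\to0$, this is at most $2q^j/(1-q)$ for large $k$. Consequently,
$$|h(u)|=|H(q)|\le\Big(1+\frac{2q^{-k_0}}{1-q}\Big)q^k.\qquad∎$$

*Proof of Lemma 7.* Choose a linear functional $\ell$ with $\ell(a)=1$ and $\ell(b)=0$, and put $\theta(x)=\ell(x-x_0)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ up to $\tau$ and $1$ from $(\tau+T)/2$ on. Choose $c_0\in(0,1]$ with
$$4c_0\le s_0,\qquad c_0\operatorname{Lip}(\theta)\,(\operatorname{Lip}(\chi)+4)\le M_1,$$
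and set $c_*=c_0/(2\pi\sqrt{T+1})$.

Let $J$ be the set of $j$ for which $[j\varepsilon,(j+1)\varepsilon)$ meets $[\tau,T]$. Consider numbers $\xi_j$ with $|\xi_j|\le c_0\varepsilon$, and with $\xi_j=0$ for $j\notin J$. On the $j$-th period, let $\nu$ be the tent function that vanishes at the endpoints and equals $2\xi_j$ at the midpoint. Set $\nu=0$ for negative times. Then $\nu$ has mean $\xi_j$ on the $j$-th period, $|\nu|\le2c_0$, and $\operatorname{Lip}(\nu)\le4c_0$.

For $\iota\in\{0,1\}$, define
$$F^{\iota,\xi}(x,u)=a+\big[p(u)+\iota\chi(\theta(x))h(u)+\nu(\theta(x))\big]b.$$
The bracket belongs to $4c_0\mathcal K$ as a function of $u$, and is $M_1$-Lipschitz in $x$. Since $\|a\|+s_0\le M_0$, we have $F^{\iota,\xi}\in\mathcal S(\mathcal K)$. Also, $F^{0,0}=F^0$.

Along every trajectory of these systems, $\theta(x(t))=t$. By G2, for $t\le T$,
$$\Delta(t)\ge\gamma\Big[\max\big(p+\iota\chi(t)h\big)-p(u(t))-\iota\chi(t)h(u(t))\Big]. \tag{4}$$
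If $u^j$ is applied in the $j$-th period, the state changes by
$$\varepsilon a+\varepsilon\big[p(u^j)+\iota\chi_jh(u^j)+\xi_j\big]b, \tag{5}$$
where $\chi_j\in[0,1]$ is the mean of $\chi$ on that period. We have $\chi_j=0$ for $j<\min J$.

(i) Let $u^j$ be the inputs that the controller applies to $F^0$. By (4), $u^j\in\mathcal N$ for $j\in J$. We may therefore take $\xi_j=-\chi_jh(u^j)$ for $j\in J$. By (5) and induction, the controller sees the same samples and applies the same inputs to $F^{1,\xi}$ through time $T$. Since $p\le0$ and $|h(u(T))|\le\sigma$, (4) gives the claim.

(ii) Take $F^1=F^{1,0}$. By (4), $u(t)\in\mathcal N$ a.e. on $[\tau,T]$. Hence $\chi(t)h(u(t))=0$ a.e. on $[0,T]$, and the trajectories agree. Applying (4) to $F^1$ gives the bound.

(iii) We use Le Cam's testing method. Put $s=c_0\varepsilon$, and draw $\xi_j$, $j\in J$, independently of each other and of the seed, with density
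$$\varphi(y)=s^{-1}\cos^2\big(\pi y/(2s)\big),\qquad |y|\le s.$$
Extended by zero, $\sqrt\varphi$ is Lipschitz, and its derivative has squared $L^2$ norm $\pi^2/(4s^2)$. Thus, for $|w|\le\sigma$,
$$\int\sqrt{\varphi(y)\varphi(y-w)}\,dy=1-\tfrac12\big\|\sqrt\varphi-\sqrt{\varphi(\cdot-w)}\big\|_{L^2}^2\ge1-\frac{\pi^2\sigma^2}{8s^2}. \tag{6}$$

Let $y_j=\iota\chi_jh(u^j)+\xi_j$. By (5), each $u^j$ is a function of the seed and the preceding $y_i$, and this function does not depend on $\iota$. Let $\mathbb P_\iota$ be the joint law of the seed and $(y_j)_{j\in J}$. Define $\mathbb P_1'$ like $\mathbb P_1$, but with $h$ replaced by zero outside $\mathcal N$. The laws $\mathbb P_1$ and $\mathbb P_1'$ agree on the event
$$\Omega=\{u^j\in\mathcal N\text{ for all }j\in J\}.$$

Let $A=\int\sqrt{d\mathbb P_0\,d\mathbb P_1'}$. Integrating the variables from last to first and using (6) gives $A\ge1-|J|\pi^2\sigma^2/(8s^2)$. The total variation distance between $\mathbb P_0$ and $\mathbb P_1'$ is at most $\sqrt{2(1-A)}$ [14, Lemma 2.3]. Since $|J|\le(T+1)/\varepsilon$ and $\sigma\le c_*\varepsilon^{3/2}$, it is at most $1/4$. Therefore
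$$\mathbb P_0(\Omega^c)+\mathbb P_1(\Omega)\ge3/4.$$
By (4), $\sup_{[\tau,T]}\Delta>\gamma r$ holds on $\Omega^c$ when $\iota=0$, and on $\Omega$ when $\iota=1$. For one value of $\iota$, its probability averaged over $\xi$ is thus at least $3/8$. Some fixed $\xi$ gives the claim. ∎

## Appendix B. Proofs of Performance Bounds

*Proof of Theorem 8.* (i) We claim that $\omega(\delta,k,1/k)\to0$ as $k\to\infty$, for each fixed $\delta$. Otherwise, along a subsequence, there are $h_k\in\mathcal K$ with norms bounded away from zero and $|h_k|\le1/k$ on a $(\delta,k)$-grid with cube $Q_k$. By compactness, we may assume that $h_k$ converges uniformly to a nonzero $h\in\mathcal K$, and that $Q_k$ converges to a cube $Q$ of side $\delta$. Every point of $Q$ is a limit of grid points. Hence $h=0$ on $Q$, which contradicts unique continuation.

Compactness also gives $\mu(\delta)\to0$ as $\delta\to0$. The bound in Lemma 5 can therefore be made arbitrarily small by choosing first $\delta$, then $k$, and then any sufficiently small $\varepsilon$.

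(ii) After scaling and a change of sign, there is $h\in c_*\mathcal K$ with $H=\max h>0$ that vanishes within Euclidean distance $\rho>0$ of some $\bar u\in\mathcal U$. Put
$$p(u)=-\alpha\sum_i(u_i-\bar u_i)^2,$$
with $\alpha>0$ so small that $p\in c_*\mathcal K$ and $p\ge-H/2$. Let $r=\min\{\alpha\rho^2,H/4\}$. Then $h=0$ on $\mathcal N$ and $\max(p+h)\ge2r$. Lemma 7(ii) gives the claim with $\eta=\gamma r$. ∎

*Proof of Corollary 9.* Call a function *flat* at a point if it and all its derivatives vanish there. We use the Denjoy–Carleman theorem [15, Theorem 1.3.8]. For log-convex $W$, the series converges if and only if some nonzero $f\in C^\infty([0,1])$ is flat at a point and satisfies $|f^{(j)}|\le B^{j+1}W_j$ for some $B>0$ and all $j$.

Suppose that the series diverges, and that $h\in\mathcal D_W$ vanishes near $\bar u$. For any $u\in\mathcal U$, the function $s\mapsto h(\bar u+s(u-\bar u))$ is flat at $0$, and its $j$-th derivative is bounded by $(2m)^jW_j$. Hence $h(u)=0$, and Theorem 8(i) applies.

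If the series converges, take a real $f$ as above. After reflection, we may assume that $f$ is nonzero somewhere to the right of a flat point. Let $t_0$ be the infimum of the points to its right where $f\ne0$. Then $f$ is flat at $t_0$. For $0<\lambda\le\min\{1/B,1-t_0\}$, the function
$$h(u)=B^{-1}f\big(t_0+\lambda\max\{u_1,0\}\big)$$
is a nonzero member of $\mathcal D_W$ that vanishes for $u_1<0$. Thus Theorem 8(ii) applies. Its two systems are smooth because $p,h,\chi$ are smooth and $\nu=0$. ∎

The remaining lower bounds use one quadratic whose values at $u_1=\pm1$ are nearly tied. Write $y=(1-u_1)/2\in[0,1]$. Choose $\alpha>0$ so that $\alpha y$ and $\alpha y(1-y)$ belong to $\frac12c_*\mathcal K$. For every $\mathcal P_d$, we take $\alpha=c_*/2$. For $0<r\le\alpha/2$, let
$$p_r=-\alpha y(1-y)-2ry\in c_*\mathcal K.$$
If $p_r\ge-r$, then $y\le1/2$, and hence $\alpha y/2\le r$. Therefore
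$$\max p_r=0,\qquad p_r|_{y=1}=-2r,\qquad \mathcal N\subseteq\{y\le2r/\alpha\}. \tag{7}$$

Suppose that $h$ satisfies
$$h\in c_*\mathcal K,\qquad h|_{y=1}=5r,\qquad |h|\le\min\{r,c_*\varepsilon\}\ \text{ for }y\le2r/\alpha. \tag{8}$$
With $\sigma=\min\{r,c_*\varepsilon\}$, we have $\max(p_r+h)-\sigma\ge2r$. Lemma 7(i) then gives $\mathcal E(\varepsilon,\mathcal K)\ge\gamma r$.

*Proof of Theorem 10.* For the lower bound, put $\lambda=\varepsilon^{1/(d+1)}/9$ and $r=c_*\lambda/5$. Then $r\le\alpha/2$ and $2r/\alpha\le\lambda$. Let $g(s)=\max\{0,s-1+\lambda\}$, and define
$$h=c_*\sum_{j=0}^d g(j/d)\binom dj y^j(1-y)^{d-j}.$$
The sum is the Bernstein polynomial of $g$, so it takes values in $[0,\lambda]$. Its derivative in $y$ is a convex combination of the numbers $d\,[g((j+1)/d)-g(j/d)]\in[0,1]$. Hence $h\in c_*\mathcal P_d$, and $h|_{y=1}=c_*\lambda=5r$.

Only indices $j>(1-\lambda)d$ contribute. Since $\lambda^{-\lambda}\le e^{1/e}<3/2$, for $y\le\lambda$ we have
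$$0\le h\le c_*\lambda\,2^d\lambda^{(1-\lambda)d}\le c_*\lambda(3\lambda)^d.$$
The last expression is at most $c_*\varepsilon$. It is also at most $5r/9$, since $3\lambda\le1/3$ and $d\ge2$. Thus (8) holds, and
$$\mathcal E(\varepsilon,\mathcal P_d)\ge\frac{\gamma c_*}{45}\,\varepsilon^{1/(d+1)}.$$

For the upper bound, let $B=8e(4e)^m$. If $\varepsilon^{1/(d+1)}>\min\{1/B,\tau\}$, the bound $\Delta\le2LM_0$ suffices. Otherwise, run Algorithm 4 with $k=d+1$ and $\delta=B\varepsilon^{1/(d+1)}$. Since $N\le2^{md}$, Lemma 6(i) gives
$$\omega(\delta,k,M_1N\varepsilon)\le M_1(B/\delta)^d\varepsilon=M_1\varepsilon^{1/(d+1)}.$$
Also, $N\varepsilon\le(B/\delta)^d\varepsilon=\varepsilon^{1/(d+1)}\le\tau$ and $\mu(\delta)\le\delta$. Lemma 5 completes the proof. ∎

*Proof of Theorem 11.* (i) Write $E_d=E(\Pi,\mathcal P_d)$ and $r=E_2/\gamma$, which is positive by Theorem 10. The classes are nested, so $E_d\ge\gamma r$. If $r>c_*/8$, the claim holds with $\delta=1$.

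Otherwise, take $\delta=r$ and $p=p_r$. The corresponding system $F^0$ belongs to $\mathcal S(\mathcal P_2)$, so $\Pi$ has $\Delta\le\gamma r$ on $[\tau,T]$ for this system. Put
$$\rho=c_*\min\Big\{\frac1d,\ \varepsilon\Big(\frac{c_*}{4r}\Big)^d\Big\},\qquad h=\rho y^d\in c_*\mathcal P_d.$$
By (7), $y\le4r/c_*\le1/2$ on $\mathcal N$. Hence $|h|\le\min\{c_*\varepsilon,\rho/2\}$ there. Lemma 7(i) gives $E_d\ge\gamma(\rho/2-2r)$. Adding $3E_d\ge3\gamma r$ yields
$$4E_d\ge\gamma(r+\rho/2),$$
which implies the claim.

(ii) If $(D+1)^m\varepsilon>\tau$, the bound $\Delta\le2LM_0$ suffices. Otherwise, run Algorithm 4 for $\mathcal P_D$ with $k=D+1$, choosing in step 3 a feasible polynomial of least degree. If $F\in\mathcal S(\mathcal P_d)$, the true dynamics at the end of each cycle are feasible, so every chosen $\tilde v_i$ belongs to $M_0\mathcal P_d$. The run is therefore also a run of Algorithm 4 for $\mathcal P_d$. Lemmas 5 and 6(i) give $\Delta\le C(\delta+\varepsilon/\delta^d)$, and $\Delta\le2LM_0$ always holds. ∎

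*Proof of Theorem 12.* Put $K=\sqrt{\log(1/\varepsilon)/\kappa}$, so that
$$q^{K^2}=\varepsilon,\qquad q^K=e^{-\sqrt{\kappa\log(1/\varepsilon)}}.$$

For the upper bound, take $k=\lfloor K\rfloor-1$ and $\delta=q^k$. Then $\varepsilon\le q^{k^2+2k}$. For small $\varepsilon$, it follows that $\max\{1,M_1\}N\varepsilon\le q^{k^2}\le\tau$. Cauchy's estimate gives $\mu(\delta)\le m\delta/(R-1)$. By Lemmas 5 and 6(ii),
$$\mathcal E(\varepsilon,\mathcal A_R)\le Cq^k\le Cq^{-2}q^K.$$

The lower bound holds for every $\varepsilon<1$. Take $k=\lceil K\rceil\ge1$, and fix
$$c'=\min\Big\{\frac{c_*}5,\ \frac\alpha2,\ \frac{\alpha q(R^2-1)}{20R}\Big\}.$$
With $\beta_1$ from (3), set
$$r=c'q^k,\qquad h(u)=5c'\big(-\beta_1(u_1)\big)^k\in c_*\mathcal A_R.$$
Since $\beta_1(-1)=-q$, we have $h|_{y=1}=5r$. For $y\le2r/\alpha$,
$$|\beta_1(u_1)|\le\frac{2Ry}{R^2-1}\le\frac{q^{k+1}}5.$$
Hence $|h|\le c'q^{k+k^2}\le r\varepsilon$ there. Thus (8) holds, and $\mathcal E(\varepsilon,\mathcal A_R)\ge\gamma c'q\,q^K$. ∎

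*Proof of Theorem 13.* Construct $r$, $p_r$, and $h$ as in the lower bounds of Theorems 10 and 12, with $\varepsilon^{3/2}$ in place of $\varepsilon$. By (7) and (8), they satisfy the hypotheses of Lemma 7(iii), which gives both claims. ∎
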